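# BINARY TREES AND A SPECTRAL CONDITION FOR THE DOUBLE STEP SECANT METHOD

Claude

*Autonomous unpublished manuscript*

A convergence theorem of Kantorovich type describes an equation by a few norms. Even when it is the best possible theorem in terms of these numbers, it has the defect of the condition $|B|<1$ for the convergence of a Neumann series: it depends on the norm, and it estimates a product by the product of the norms of the factors. For the Neumann series the remedy is the spectral radius. In this paper we find the corresponding remedy for the double step secant method

$$
y_{n+1}=y_n-[y_n,x_n;f]^{-1}f(y_n),\qquad x_{n+1}=y_{n+1}-[y_n,x_n;f]^{-1}f(y_{n+1}).\tag{1}
$$

Here $f$ acts between Banach spaces and $[\cdot,\cdot;f]$ is a divided difference of $f$.

The order of the method is $1+\sqrt2$, see [16]. The basic semilocal result is Theorem 3.2 of F.-A. Potra and V. Pták [11]. Let the divided difference have Lipschitz constant $H$ on a sufficiently large ball about $x_0$. Let $1/d_0$, $q_0$, $r_0$ bound the norms of $[y_0,x_0;f]^{-1}$, $y_0-x_0$, $[y_0,x_0;f]^{-1}f(x_0)$. Then (1) converges to a root provided

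$$
\frac H{d_0}\left(\sqrt{r_0}+\sqrt{q_0+r_0}\right)^2\le1 .\tag{2}
$$

Neither this condition nor the accompanying estimates can be improved in terms of the four constants. More inner steps are treated in [12]. Later work uses a second, center-Lipschitz constant or a more general modulus of continuity; see [1], [2], [3] for the secant method and [6], [8], [9], [14] for (1). These criteria still rest on constants taken in one norm. Majorants with values in an ordered space, which go back to [7], are finer, but they require a suitable order and discard signs.

We keep the Lipschitz hypothesis of [11] and express it by means of a bounded set $\mathcal C$ of bilinear operators, which play the part of second divided differences. To each binary tree we attach the largest norm of a product of members of $\mathcal C$ arranged along that tree and applied to the initial corrections. We prove the following.

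* Suppose that these numbers, and their analogues for operators, are summable in the sense of Section 1, and that the domain of $f$ is large enough. Then (1) converges to a root, and all the iterates are partial sums of one series indexed by trees (Theorem 3.2). The theorem of [11] is a special case.
* For a given $\mathcal C$, summability is unaffected by passing to an equivalent norm. It holds whenever a certain spectral radius $\rho$ is less than $1$, and the inequality $\rho<1$, when true, can always be verified from finitely many products (Theorem 1.2). One can always choose $\mathcal C$ so that $\rho$ does not exceed the left side of (2).
* In terms of its data, the summability condition is the weakest possible, and the a priori estimates are attained at every step (Proposition 4.1).
* There are Riccati equations for which $\rho<1$ is exactly the condition of solvability. Among them are equations with $\rho$ arbitrarily small and the left side of (2) arbitrarily large in every equivalent norm (Proposition 4.2). A center-Lipschitz constant is of no help for them.

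Several of the ideas have predecessors. Quadratic equations were solved by series of iterated products in [13]. For Newton's method applied to systems with nonnegative coefficients, the iterates are known to be sums over trees of bounded Strahler number [5], [10]; this suggested Lemma 1.1. The number $\rho$ is modelled on the joint spectral radius [15] and on the growth rate of a bilinear map [4], whose linear patterns correspond to our words. Here $f$ need not be polynomial, monotone or twice differentiable. We do not treat divided differences which fail to be Lipschitzian. The paper is self-contained.

**Some notations.** The norm of a vector, or of a linear or bilinear operator, is written $|\cdot|$. The closed ball with center $x$ and radius $t$ is $U(x,t)$. If $C$ is bilinear, $C(u,\cdot)$ and $C(\cdot,v)$ are the linear operators obtained by fixing one argument. The Pell numbers $\mu_n=1,2,5,12,\dots$ and their companions $\nu_n=1,3,7,17,\dots$ are defined by

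$$\mu_0=\nu_0=1,\qquad \mu_{n+1}=\mu_n+\nu_n,\qquad \nu_{n+1}=\mu_{n+1}+\mu_n,$$

so that $\nu_n+\mu_n\sqrt2=(1+\sqrt2)^{n+1}$.

## 1. Trees and weights.

A *tree* is either the trivial tree $o$ or an ordered pair $(L,R)$ of trees. Each occurrence of a pair in a tree $S$, including $S$ itself, is a *node* of $S$. Each occurrence of $o$ is a *leaf*. If $S$ has $\#S$ nodes, it has $\#S+1$ leaves. Throughout, $L$ denotes a tree standing on the left of a pair, $R$ a tree standing on the right, and $T$ a nontrivial tree.

A *letter* is a symbol $(L,\cdot)$ or $(\cdot,R)$; its size is $1+\#L$ or $1+\#R$. Letters act on trees by

$$(L,\cdot)[S]=(L,S),\qquad(\cdot,R)[S]=(S,R).$$

A *word* of length $m\ge0$ is a sequence of letters $\kappa=\ell_1\dots\ell_m$. We put $\kappa[S]=\ell_1[\dots\ell_m[S]\dots]$, and $\#\kappa$ denotes the sum of the sizes of the letters. The empty word is written $\varepsilon$.

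**Definition.** Let $h,r,s$ be positive numbers. Let $w$ be a nonnegative function on nontrivial trees and on words, with $w(\varepsilon)=1$. We agree that $w(o)$ means $s$ when $o$ stands on the left and $r$ when it stands on the right. The function $w$ is a *weight* with constants $h,r,s$ if

$$w(L,\cdot)\le h\,w(L),\qquad w(\cdot,R)\le h\,w(R),\tag{3}$$

$$w(\kappa\kappa')\le w(\kappa)w(\kappa'),\qquad w(\kappa[S])\le w(\kappa)w(S)\quad(\kappa\ne\varepsilon).\tag{4}$$

In particular $w(L,R)\le h\,w(L)w(R)$.

We next define the sets of trees which will correspond to the iterates. Put $\mathcal Y_0=\mathcal X_0=\emptyset$. Call a node $(L,R)$ *$n$-open* if $L\notin\mathcal Y_n$ and $R\notin\mathcal X_n$. Let $\mathcal Y_{n+1}$ consist of the trees with no $n$-open node, and $\mathcal X_{n+1}$ of those with at most one. Thus $\mathcal Y_1=\{o\}$ and $\mathcal X_1=\{o,(o,o)\}$.

The letters $(L,\cdot)$ with $L\in\mathcal Y_n$ and $(\cdot,R)$ with $R\in\mathcal X_n$ will be called *$n$-letters*. Let $\mathcal K_n$ be the set of words formed from them. Finally put

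$$
\begin{aligned}
\mathcal D_n&=\mathcal X_{n+1}\setminus\mathcal Y_{n+1},\\
\mathcal P_n&=(\mathcal Y_{n+1}\setminus\mathcal Y_n)\times(\mathcal Y_{n+1}\setminus\mathcal X_n),\\
\mathcal Q_n&=\big((\mathcal Y_{n+1}\setminus\mathcal Y_n)\times\mathcal D_n\big)\cup\big(\mathcal D_n\times(\mathcal X_{n+1}\setminus\mathcal X_n)\big).
\end{aligned}
$$

These are sets of trees, and the last union is disjoint.

**1.1. Lemma.** *For every $n\ge0$:*

(a) *The sets $\mathcal Y_n$ and $\mathcal X_n$ contain all subtrees of their members, $\mathcal Y_n\subset\mathcal X_n\subset\mathcal Y_{n+1}$, and some tree lies outside $\mathcal X_n$.*

(b) *The map $(\kappa,T)\mapsto\kappa[T]$ is a bijection of $\mathcal K_n\times\mathcal P_n$ onto $\mathcal X_{n+1}\setminus\mathcal Y_{n+1}$.*

(c) *The same map is a bijection of $\mathcal K_{n+1}\times\mathcal Q_n$ onto $\mathcal Y_{n+2}\setminus\mathcal X_{n+1}$.*

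(d) *A tree outside $\mathcal Y_n$ has at least $\mu_n$ leaves, and a tree outside $\mathcal X_n$ has at least $\nu_n$. In particular every tree belongs to some $\mathcal Y_n$.*

**Proof.** (a) A subtree has no more open nodes than the whole tree, which gives the first assertion. The inclusion $\mathcal Y_n\subset\mathcal X_n$ is clear. If $S\in\mathcal X_n$, the right member of each node of $S$ lies in $\mathcal X_n$, so $S\in\mathcal Y_{n+1}$. If $S\notin\mathcal X_n$, then $(S,S)$ is $n$-open and $((S,S),(S,S))\notin\mathcal X_{n+1}$. The last assertion follows by induction.

(b) The set $\mathcal P_n$ consists of the trees whose only $n$-open node is the root. Let $S$ have exactly one $n$-open node, and let $T\in\mathcal P_n$ be the subtree rooted there. At any node above $T$, the member containing $T$ lies outside $\mathcal Y_{n+1}$, hence outside $\mathcal Y_n$ and $\mathcal X_n$. As this node is not $n$-open, its other member lies in $\mathcal Y_n$ if it is on the left, and in $\mathcal X_n$ if it is on the right. Thus $S=\kappa[T]$ with $\kappa\in\mathcal K_n$.

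Conversely, applying an $n$-letter adds no $n$-open node: the new root is not $n$-open, and the tree contained in the letter lies in $\mathcal Y_{n+1}$. The position of the open node determines $\kappa$ and $T$.

(c) Let $L,R\in\mathcal X_{n+1}$. If $L\in\mathcal Y_{n+1}$, then $(L,R)$ has more than one $n$-open node exactly when $R\in\mathcal D_n$ and $L\notin\mathcal Y_n$. If $L\in\mathcal D_n$, this happens exactly when $R\notin\mathcal X_n$. Hence $\mathcal Q_n$ is the set of trees outside $\mathcal X_{n+1}$ whose two members lie in $\mathcal X_{n+1}$.

Let now $(L,R)\in\mathcal Y_{n+2}\setminus\mathcal X_{n+1}$ lie outside $\mathcal Q_n$. If $R\notin\mathcal X_{n+1}$, then $L\in\mathcal Y_{n+1}$, because the root is not $(n+1)$-open; we write the tree as $(L,\cdot)[R]$. Otherwise $L\notin\mathcal X_{n+1}$, and we write it as $(\cdot,R)[L]$. In both cases an $(n+1)$-letter is applied to a smaller tree of $\mathcal Y_{n+2}\setminus\mathcal X_{n+1}$. Induction gives the required representation.

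Conversely, a tree $T\in\mathcal Q_n$ has no $(n+1)$-open node, and a word $\kappa\in\mathcal K_{n+1}$ adds none. The subtrees of $\kappa[T]$ outside $\mathcal X_{n+1}$ are exactly those rooted on the path from the root to $T$. This shows that $\kappa[T]\notin\mathcal X_{n+1}$, and it determines $\kappa$ and $T$.

(d) We use induction. A tree outside $\mathcal Y_{n+1}$ has an $n$-open node, hence at least $\mu_n+\nu_n$ leaves. A tree outside $\mathcal X_{n+1}$ has a subtree in $\mathcal Q_n$, hence at least $\mu_{n+1}+\min(\mu_n,\nu_n)=\nu_{n+1}$ leaves. ∎

To a weight $w$ we attach the quantities

$$
W=\sum_Tw(T),\quad \Gamma_n=\sum_{\kappa\in\mathcal K_n}w(\kappa),\quad \Gamma=\sum_\kappa w(\kappa),\quad \rho=\limsup_{j\to\infty}\Big(\sum_{\#\kappa=j}w(\kappa)\Big)^{1/j}.\tag{5}
$$

**Definition.** The weight is *summable* if $W<\infty$ and $\Gamma_n<\infty$ for every $n$. The number $\rho$ is its *spectral radius*.

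Given $k\ge0$, call a tree *small* if it has at most $k$ nodes and *large* otherwise. A letter is small or large according to the tree it contains. Let $\delta_k$ be the total weight of the large trees with two small members. Let $\gamma_{k,j}$ be the total weight of the words of length $j$ formed from small letters. Both are finite sums.

**1.2. Theorem.** *For any weight the following are equivalent:*

(a) $\rho<1$;

(b) $\Gamma<\infty$;

(c) *there exist $k\ge0$ and $m\ge1$ such that*

$$\gamma_{k,m}+2\sqrt{h\delta_k}\,(\gamma_{k,0}+\dots+\gamma_{k,m-1})<1.\tag{6}$$

*A weight with these properties is summable.*

**Proof.** Following the leftmost branch, we can write each $T$ as $\kappa[o]$, where $\kappa$ consists of letters $(\cdot,R)$ and $\#\kappa=\#T$. By (4),

$$\sum_{\#T=j}w(T)\le s\sum_{\#\kappa=j}w(\kappa).\tag{7}$$

Thus $W\le s\Gamma$, and (b) implies summability. Clearly (a) implies (b).

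Assume (b), and choose $m$ so that all words of length $m$ together have weight at most $\frac12$. The left side of (6) is then at most $\frac12+2\Gamma\sqrt{h\delta_k}$. Since $W<\infty$, we have $\delta_k\to0$, and (c) follows.

Assume (c). By (4), $\gamma_{k,im+j}\le\gamma_{k,m}^i\gamma_{k,j}$. Hence the words formed from small letters have total weight at most

$$G=\frac{\gamma_{k,0}+\dots+\gamma_{k,m-1}}{1-\gamma_{k,m}},$$

and $4hG^2\delta_k<1$. Let $t$ be the smaller root of $t=G(\delta_k+ht^2)$; then $2hGt<1$.

In a large tree, descend from the root into the large member as long as exactly one member is large. This writes the tree as $\kappa[T]$, where $\kappa$ has small letters, $T$ is large, and the members of $T$ are both small or both large. If $t_N$ is the total weight of the large trees with at most $N$ nodes, it follows that $t_0=0$ and $t_{N+1}\le G(\delta_k+ht_N^2)$. Hence $t_N\le t$ for all $N$.

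By (3), the large letters have total weight at most $2ht$. Cutting an arbitrary word at its large letters, we get

$$\Gamma\le\sum_{j\ge0}G^{j+1}(2ht)^j<\infty .$$

Finally, $\lambda^{\#}w$ is a weight with constants $\lambda h,r,s$. Since (6) is strict and involves finitely many terms, this weight satisfies (6) for some $\lambda>1$. By what has just been proved, $\sum\lambda^{\#\kappa}w(\kappa)<\infty$. So $\rho\le1/\lambda$, which is (a). ∎

## 2. Divided differences and their weights.

Let $E$ and $F$ be Banach spaces, let $U\subset E$ and let $f:U\to F$. A *divided difference* of $f$ assigns to each $(u,v)\in U\times U$ a bounded linear operator $[u,v;f]:E\to F$ with

$$[u,v;f](u-v)=f(u)-f(v).$$

A Lipschitzian divided difference given on a ball for $u\neq v$ extends to $u=v$ by continuity, so including the diagonal is no restriction.

Fix $x_0,y_0\in U$ such that $A=[y_0,x_0;f]$ is invertible. We write $g=A^{-1}f$ and $[u,v]=A^{-1}[u,v;f]$. The process (1) is the same for $g$ as for $f$, and $[y_0,x_0]=I$.

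**Definition.** A bounded set $\mathcal C$ of bilinear operators $E\times E\to E$ *controls* the divided difference if, for any $u,v,u',v'\in U$, there exist $C,C'\in\mathcal C$ with

$$[u,v]-[u',v']=C(u'-u,\cdot)+C'(\cdot,v'-v).\tag{8}$$

If the members of $\mathcal C$ have norm at most $h$, then (8) implies

$$|[u,v]-[u',v']|\le h(|u'-u|+|v'-v|).\tag{9}$$

Conversely, (9) implies that the ball of radius $h$ in the space of bilinear operators is a controlling set. Indeed, for distinct pairs put $D=([u,v]-[u',v'])/(|u'-u|+|v'-v|)$. Take functionals $\varphi,\psi$ of norm at most one with $\varphi(u'-u)=|u'-u|$ and $\psi(v'-v)=|v'-v|$. Then $C(x,y)=\varphi(x)Dy$ and $C'(x,y)=\psi(y)Dx$ satisfy (8).

So the existence of $\mathcal C$ is just the Lipschitz condition. Often, however, a set much smaller than a ball is at hand. Suppose that $U$ is open and convex, that $f''$ is continuous and bounded, and that $[u,v;f]=\int_0^1f'(v+t(u-v))\,dt$. With suitable points $z_{t,\tau}\in U$ we have

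$$[u',v']-[u,v]=\int_0^1\!\!\int_0^1g''(z_{t,\tau})\big(t(u'-u)+(1-t)(v'-v),\cdot\big)\,d\tau\,dt .$$

Hence the closed convex hull of the operators $-\frac12g''(z)$, $z\in U$, is a controlling set. For a quadratic mapping it has only one member.

We shall need three identities which, apart from the use of (8), occur in [11]. Suppose that the step from $(y_n,x_n)$ to $(y_{n+1},x_{n+1})$ can be carried out. Since $[y_n,x_n](y_n-x_n)=g(y_n)-g(x_n)$,

$$y_{n+1}=x_n-[y_n,x_n]^{-1}g(x_n).\tag{10}$$

As long as the points involved lie in $U$, it follows that

$$
\begin{aligned}
-g(y_{n+1})&=([y_n,x_n]-[y_{n+1},x_n])(y_{n+1}-x_n),\\
-g(x_{n+1})&=([y_n,x_n]-[y_{n+1},x_{n+1}])(x_{n+1}-y_{n+1}).
\end{aligned}
$$

By (8) there are $C_1,C_2,C_3\in\mathcal C$, depending on $n$, such that

$$-g(y_{n+1})=C_1(y_{n+1}-y_n,\;y_{n+1}-x_n),\tag{11}$$

$$-g(x_{n+1})=C_2(y_{n+1}-y_n,\;x_{n+1}-y_{n+1})+C_3(x_{n+1}-y_{n+1},\;x_{n+1}-x_n).\tag{12}$$

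Assume that $y_1\in U$, and put

$$a=y_1-x_0,\qquad b=y_1-y_0,\qquad c=x_1-y_1 .$$

We assign *values* to trees and words as follows.

* The tree $o$ has the value $b$ on the left and $a$ on the right. The tree $(o,o)$ has the single value $c$.
* The values of any other tree $(L,R)$ are the vectors $C(u,v)$, where $C\in\mathcal C$, $u$ is a value of $L$ and $v$ is a value of $R$.
* With the same notation, the values of the letters $(L,\cdot)$ and $(\cdot,R)$ are the operators $C(u,\cdot)$ and $C(\cdot,v)$.
* The values of a word are the products of values of its letters, in the given order. The value of $\varepsilon$ is $I$.

**Definition.** A weight $w$ with constants $h,r,s$ *dominates* the data if $|C|\le h$ on $\mathcal C$, $|a|\le r$, $|b|\le s$, and the norm of every value of a tree or word is at most its weight.

By (11), $c=C_1(b,a)$. Hence every value of $\kappa[S]$ is a value of $\kappa$ applied to a value of $S$. The supremum of the norms of the values therefore satisfies (3) and (4), for any positive bounds $h,r,s$ as above. We call it the *natural weight*; it is the least dominating weight.

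The values do not depend on the norm. An equivalent norm changes the natural weight by a bounded factor, with one bound for all trees and words. Consequently, *for a given $\mathcal C$, the summability and the spectral radius of the natural weight are the same in all equivalent norms.*

## 3. Convergence of the process.

We begin with the weight obtained by estimating each product by the product of the norms. Let $h,r,s>0$ and $0<p\le hrs$. Put $\hat w(o,o)=p$, and $\hat w(L,R)=h\hat w(L)\hat w(R)$ for every other pair. Define $\hat w$ on letters by equality in (3), and extend it multiplicatively to words. Since $p\le hrs$, this is a weight.

**3.1. Lemma.** *The weight $\hat w$ is summable if*

$$h(r+s)+2\sqrt{hp}\le1.\tag{13}$$

*In that case $W$ is the smaller root $\beta=\beta(h,r,s,p)$ of $t=p+h(r+s)t+ht^2$. If (13) is strict, then $\Gamma<\infty$. If (13) fails, then $W=\infty$.*

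**Proof.** Let $t_N$ be the total weight of the nontrivial trees of height at most $N$. Then $t_0=0$ and $t_{N+1}=p+h(r+s)t_N+ht_N^2$. This sequence increases to the least nonnegative root if there is one, and to infinity otherwise. Such a root exists exactly when (13) holds.

In that case the total weight of all letters is $h(r+s+2\beta)\le1$, with strict inequality if (13) is strict. As $\hat w$ is positive, Lemma 1.1(a) shows that the $n$-letters have total weight less than $1$ in either case. The assertions about $\Gamma_n$ and $\Gamma$ follow by summing geometric series. ∎

We can now state the main result.

**3.2. Theorem.** *Let $E,F$ be Banach spaces, let $U\subset E$, let $f:U\to F$ have a divided difference, and let $x_0,y_0\in U$. Assume:*

1°. *The operator $A=[y_0,x_0;f]$ is invertible, and $y_1\in U$.*

2°. *The divided difference is controlled by a set $\mathcal C$, and the data are dominated by a summable weight $w$, for instance by a weight with $\rho<1$.*

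3°. *The set $U$ contains every sum $y_1+\sum_Tu_T$ in which each $u_T$ is zero or a value of $T$. (This holds if $U\supset U(y_1,W)$.)*

*Then the process (1) is well defined, and both sequences converge to a root $x^*$ of $f$. One can choose a value $z_T$ of each nontrivial tree so that, for $n\ge1$,*

$$x^*=y_1+\sum_Tz_T,\qquad x^*-y_n=\sum_{T\notin\mathcal Y_n}z_T,\qquad x^*-x_n=\sum_{T\notin\mathcal X_n}z_T .$$

*The following estimates hold for $n\ge1$:*

4°. $|y_n-x^*|\le\sum_{T\notin\mathcal Y_n}w(T)$.

5°. $|x_n-x^*|\le\sum_{T\notin\mathcal X_n}w(T)$.

6°. $|[y_n,x_n;f]^{-1}A|\le\Gamma_n$.

7°. *If $\rho<\theta<1$, then $|y_n-x^*|=O(\theta^{\mu_n})$ and $|x_n-x^*|=O(\theta^{\nu_n})$.*

8°. *Put $h_n=h\Gamma_n$, $r_n=|y_{n+1}-x_n|$, $s_n=|y_{n+1}-y_n|$, $p_n=|x_{n+1}-y_{n+1}|$. If $p_n=0$, then $y_{n+1}=x^*$. If $p_n>0$ and these four numbers satisfy (13), then*

$$|y_{n+1}-x^*|\le\beta(h_n,r_n,s_n,p_n),\qquad|x_{n+1}-x^*|\le\beta(h_n,r_n,s_n,p_n)-p_n .$$

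*The last assertion also holds for $n=0$.*

**Proof.** For the trivial tree, $z_L$ will mean $b$ and $z_R$ will mean $a$. We choose the values $z_T$ successively so that

$$y_j=y_0+\sum_{L\in\mathcal Y_j}z_L,\qquad x_j=x_0+\sum_{R\in\mathcal X_j}z_R .\tag{14}$$

Every series below converges absolutely, because $w$ is dominating and summable. Any point of the form (14) lies in $U$ by 3°.

Since $y_0+b=x_0+a$, the formulae (14), as far as they have been established, give

$$
\begin{aligned}
y_{j+1}-y_j&=\sum_{L\in\mathcal Y_{j+1}\setminus\mathcal Y_j}z_L, &\qquad y_{j+1}-x_j&=\sum_{R\in\mathcal Y_{j+1}\setminus\mathcal X_j}z_R,\\
x_{j+1}-y_{j+1}&=\sum_{T\in\mathcal D_j}z_T, & x_{j+1}-x_j&=\sum_{R\in\mathcal X_{j+1}\setminus\mathcal X_j}z_R .
\end{aligned}\tag{15}
$$

With $z_{(o,o)}=c$, (14) holds for $j=0,1$. Let $n\ge1$. Suppose that values have been chosen on $\mathcal X_n$ and that (14) holds for $j\le n$.

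*The inverse.* By (8) there are $C,C'\in\mathcal C$ with

$$I-[y_n,x_n]=C(y_n-y_0,\cdot)+C'(\cdot,x_n-x_0)=:B .$$

For $n$-letters put $M_{(L,\cdot)}=C(z_L,\cdot)$ and $M_{(\cdot,R)}=C'(\cdot,z_R)$. For $\kappa\in\mathcal K_n$ let $M_\kappa$ be the corresponding product; it is a value of $\kappa$. By (14), $B$ is the sum of the $M_\ell$ over all $n$-letters. So $B^m$ is the sum of the $M_\kappa$ over the words of length $m$ in $\mathcal K_n$. Hence $\sum_m|B^m|\le\Gamma_n$, the operator $[y_n,x_n]$ is invertible, and

$$[y_n,x_n]^{-1}=\sum_{\kappa\in\mathcal K_n}M_\kappa .\tag{16}$$

This gives 6°.

*The first half step.* Insert (15) into (12), both with index $n-1$, and expand by bilinearity. We obtain

$$-g(x_n)=\sum_{T\in\mathcal Q_{n-1}}z_T ,$$

where $z_{(L,R)}$ is defined as $C_2(z_L,z_R)$ on the first part of $\mathcal Q_{n-1}$ and as $C_3(z_L,z_R)$ on the second. For $\kappa\in\mathcal K_n$ and $T\in\mathcal Q_{n-1}$ put $z_{\kappa[T]}=M_\kappa z_T$. By Lemma 1.1(c), this assigns exactly one value to each tree of $\mathcal Y_{n+1}\setminus\mathcal X_n$. By (10) and (16),

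$$y_{n+1}-x_n=\sum_{\kappa\in\mathcal K_n}\sum_{T\in\mathcal Q_{n-1}}M_\kappa z_T=\sum_{T\in\mathcal Y_{n+1}\setminus\mathcal X_n}z_T .$$

So (14) holds for $y_{n+1}$, and $y_{n+1}\in U$.

*The second half step.* In the same way, (11) and the first line of (15) give

$$-g(y_{n+1})=\sum_{T\in\mathcal P_n}z_T,\qquad\text{where } z_{(L,R)}=C_1(z_L,z_R).$$

Put $z_{\kappa[T]}=M_\kappa z_T$ for $\kappa\in\mathcal K_n$ and $T\in\mathcal P_n$. By Lemma 1.1(b), this assigns exactly one value to each tree of $\mathcal D_n$. By (1) and (16), $x_{n+1}-y_{n+1}=\sum_{T\in\mathcal D_n}z_T$. So (14) holds for $x_{n+1}$, and the induction is finished.

*The limit.* By Lemma 1.1(d), both sequences tend to $x^*=y_1+\sum_Tz_T$, and $x^*\in U$ by 3°. By (11), $g(y_n)\to0$. By (9) the operators $[x^*,y_n]$ are uniformly bounded, so that

$$g(x^*)-g(y_n)=[x^*,y_n](x^*-y_n)\to0 .$$

Thus $f(x^*)=0$. The expansions of the errors, and with them 4° and 5°, follow from (14).

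If $\rho<\theta<1$, then (7) gives $\sum_{\#T=j}w(T)=O(\theta^j)$. The trees occurring in 4° and 5° have at least $\mu_n-1$ and $\nu_n-1$ nodes respectively. This proves 7°.

It remains to prove 8°. If $p_n=0$, then $f(y_{n+1})=0$ and the process is stationary from that point on. Otherwise regard $(y_n,x_n)$ as the initial pair. The operators $[y_n,x_n]^{-1}C$, $C\in\mathcal C$, form a controlling set for the new problem, and their norms are at most $h_n$. By (11), $p_n\le h_nr_ns_n$. So the weight $\hat w$ formed with $h_n,r_n,s_n,p_n$ dominates the new data, and it is summable by Lemma 3.1. Condition 3° served only to keep the iterates and their limit in $U$, which is already known. The estimates 4° and 5° for the first step of the new problem are therefore valid, and they are the required inequalities. ∎

Taking a ball for $\mathcal C$ and $\hat w$ for $w$, we obtain the simplest case.

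**3.3. Corollary.** *Assume 1° and (9). Let $h,r,s,p$ be positive numbers with*

$$|y_1-x_0|\le r,\qquad|y_1-y_0|\le s,\qquad|x_1-y_1|\le p\le hrs .$$

*If (13) holds and $U\supset U(y_1,\beta)$, then the conclusions of Theorem 3.2 hold with $w=\hat w$.*

This already contains the theorem of [11]. Take $h=H/d_0$, $r=r_0$, $s=q_0+r_0$ and $p=hrs$, where $r_0$ is the constant in (2). Then (13) becomes (2), and $U(y_1,\beta)$ lies in the ball $U(x_0,r+\beta)$ required in [11].

To compare the estimates, consider the real polynomial $t-h(t+s)(t+r)$ with starting points $y_0=-s$, $x_0=-r$. For it $z_T=\hat w(T)$, so the right sides of 4° and 5° are its actual errors. Up to a factor and an isometry of the line, this is the extremal polynomial of [11]. Hence 4° and 5° reduce to the a priori estimates given there. The a posteriori estimates of [11] are those of 8° with $h_n,s_n,p_n$ replaced by upper bounds. Both $\beta$ and $\beta-p$ increase with each argument, being sums of monomials.

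Keep $p=hrs$ and apply Lemma 3.1 with $\lambda h$ and $\lambda p$ in place of $h$ and $p$. It shows that $\sum\lambda^{\#\kappa}\hat w(\kappa)<\infty$ whenever $\lambda h(\sqrt r+\sqrt s)^2<1$. By (3) and (4), every weight with constants $h,r,s$ is at most $\hat w$, and therefore satisfies

$$\rho\le h(\sqrt r+\sqrt s)^2 .$$

This is the analogue of the inequality between the spectral radius and the norm.

**3.4. Remark.** A center condition can be used at the same time. Suppose that a subset $\mathcal C_0\subset\mathcal C$ suffices in (8) when $(u,v)=(y_0,x_0)$. In the proof above, operators outside $\mathcal C_0$ are then needed only at the nodes belonging to $\mathcal P_n\cup\mathcal Q_n$ with $n\ge1$. At the other nodes, and for the outer operator of each letter, we may restrict the definition of values to $\mathcal C_0$. Convergence and 4°–6° remain true for any bound $w$ of the restricted values for which $W$ and all $\Gamma_n$ are finite, since (3) and (4) were not used to prove them.

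Let in particular $\mathcal C_0$ and $\mathcal C$ be balls of radii $0<h_0\le h$, and estimate each product by the product of the norms. By Lemma 1.1, the total weights $\bar r_n,\bar s_n,\bar p_n$ of $\mathcal Y_{n+1}\setminus\mathcal X_n$, $\mathcal Y_{n+1}\setminus\mathcal Y_n$, $\mathcal D_n$, and the numbers $\bar d_n=1/\Gamma_n$, start from $r,s,p,1$ and satisfy

$$
\begin{aligned}
\bar d_{n+1}&=\bar d_n-h_0(\bar r_n+\bar s_n+\bar p_n), &\qquad \bar r_{n+1}&=h(\bar r_n+\bar s_n+\bar p_n)\bar p_n/\bar d_{n+1},\\
\bar s_{n+1}&=\bar p_n+\bar r_{n+1}, & \bar p_{n+1}&=h\bar r_{n+1}\bar s_{n+1}/\bar d_{n+1},
\end{aligned}
$$

with $h_0$ in place of $h$ in $\bar r_1$. The finiteness condition reduces to $\bar d_n>0$ for all $n$. Thus the usual center-Lipschitz majorizing sequence is also a special case of the expansion.

The expansion gives a domain of uniqueness as well.

**3.5. Uniqueness Theorem.** *If the hypotheses of Theorem 3.2 hold and $\rho<1$, then $x^*$ is the only root $z\in U$ with $|z-x^*|<1/(h\Gamma)$.*

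**Proof.** By (8), for suitable $C,C'\in\mathcal C$,

$$[z,x^*]=I-B-C(z-x^*,\cdot),\qquad B=C(x^*-y_0,\cdot)+C'(\cdot,x^*-x_0).$$

We have $x^*-y_0=\sum_Lz_L$ and $x^*-x_0=\sum_Rz_R$. The argument leading to (16), applied to all letters, gives $|(I-B)^{-1}|\le\Gamma$. Since $h\Gamma|z-x^*|<1$, the operator $[z,x^*]$ is invertible. It annihilates $z-x^*$, so $z=x^*$. ∎

## 4. Sharpness and optimality.

Both results of this section use quadratic mappings. Given a bounded bilinear operator $Q$ on $E$ and vectors $a,b\in E$, put

$$f(z)=z-Q(z+b,z+a),\qquad[u,v;f]=I-Q(u+b,\cdot)-Q(\cdot,v+a),\tag{17}$$

and take $y_0=-b$, $x_0=-a$. This is a divided difference on $U=E$, controlled by $\mathcal C=\{Q\}$. We have $A=I$ and $y_1=0$, so $a$ and $b$ have the same meaning as in Section 2. Every nontrivial tree and every word has a single value.

Our first result shows that no weight other than a summable one guarantees convergence.

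**4.1. Proposition.** *For every weight $w$ with constants $h,r,s$ there is a problem (17) in a real Banach space, with $|Q|\le h$, $|a|=r$, $|b|=s$, whose natural weight is $w$ and which has the following properties.*

(a) *If $W=\infty$, the equation $f(z)=0$ has no solution.*

(b) *If $W<\infty$ and $n$ is the first index with $\Gamma_n=\infty$, then $[y_n,x_n;f]$ is not invertible.*

(c) *If $w$ is summable, equality holds in 4°, 5° and 6° for every $n\ge1$.*

**Proof.** Let $E$ be the weighted $\ell^1$ space with basis vectors $a$, $b$, $e_T$, $e_\kappa$, of norms $r$, $s$, $w(T)$, $w(\kappa)$. Indices of weight zero are omitted, and the corresponding vectors are read as $0$. For the trivial tree let $e_L=b$ and $e_R=a$. Define

$$Q(e_L,e_R)=e_{(L,R)},\qquad Q(e_L,e_\kappa)=e_{(L,\cdot)\kappa},\qquad Q(e_\kappa,e_R)=e_{(\cdot,R)\kappa},$$

and let all other products of basis vectors vanish. By (3) and (4), these definitions agree with the convention on zero weights, and $Q$ extends to $E\times E$ with $|Q|\le h$.

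The value of $T$ is $e_T$. The value of a nonempty word $\kappa$ sends $e_{\kappa'}$ to $e_{\kappa\kappa'}$ and $e_T$ to $e_{\kappa[T]}$. It sends one of $a,b$ to $e_{\kappa[o]}$, according to the side on which $o$ is inserted, and the other to $0$. By (4) its norm is at most $w(\kappa)$, and this bound is attained at $e_\varepsilon$. So the natural weight is $w$.

(a) Let $z=Q(z+b,z+a)$. The coordinates of $z$ at $a$ and $b$ vanish. If $w(L,R)>0$, the coordinate of $z$ at $(L,R)$ is the coordinate of $z+b$ at $e_L$ times that of $z+a$ at $e_R$. By induction, $z$ has coordinate $1$ at every nontrivial tree of positive weight. Hence $W\le|z|<\infty$.

(b) The proof of Theorem 3.2 applies up to the pair $(y_n,x_n)$ and gives

$$y_n+b=\sum_{L\in\mathcal Y_n}e_L,\qquad x_n+a=\sum_{R\in\mathcal X_n}e_R .$$

Suppose that $[y_n,x_n;f]\eta=e_\varepsilon$, that is,

$$\eta=e_\varepsilon+Q(y_n+b,\eta)+Q(\eta,x_n+a).$$

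Comparing coordinates, we find $\eta_\varepsilon=1$, and $\eta_{\ell\kappa}=\eta_\kappa$ whenever $\ell$ is an $n$-letter and $w(\ell\kappa)>0$. Thus $|\eta|\ge\Gamma_n$, which is impossible.

(c) Here $z_T=e_T$, so 4° and 5° are equalities. The computation in (b) gives $|[y_n,x_n;f]^{-1}e_\varepsilon|\ge\Gamma_n$, so 6° is an equality too. ∎

With $w=\hat w$, we see in particular that (13) is the weakest possible condition in terms of $h,r,s,p$.

The next result shows that Theorem 3.2 cannot be obtained from (2) by a good choice of norm. Let $E$ be the real space $C[0,1]$. Let $\xi\in C^1[0,1]$ satisfy $\xi(0)=0$, $\xi\ge0$ and $\tau=\max\xi>0$. In (17) take

$$Q(u,v)(t)=\int_0^tu(\sigma)v(\sigma)\xi'(\sigma)\,d\sigma ,$$

and let $a=r$ and $b=s$ be constant functions with $0<r<s$. The equation $f(z)=0$ is the Riccati problem $z'=\xi'(z+s)(z+r)$, $z(0)=0$. Its coefficient $\xi'$ may change sign.

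**4.2. Proposition.** (a) *The natural weight of this problem has spectral radius*

$$\rho=\tau\,\frac{s-r}{\log(s/r)},$$

*and the equation is solvable if and only if $\rho<1$.*

(b) *Let $\|\cdot\|$ be any equivalent norm on $E$. Suppose that $\|[y_0,v;f]-I\|\le h_0\|v-x_0\|$ for all $v$ near $x_0$. Then*

$$h_0\|y_1-y_0\|\ge s\tau/4 .$$

**Proof.** (a) Since $Q(\xi^i,\xi^j)=\xi^{i+j+1}/(i+j+1)$, the value of $T$ is $\alpha_T\xi^{\#T}$ with $\alpha_T>0$. Moreover, the formal series $Z(x)=\sum_T\alpha_Tx^{\#T}$ satisfies $Z'=(Z+s)(Z+r)$, $Z(0)=0$. Hence

$$Z(x)=\frac{rs\,(e^{(s-r)x}-1)}{s-re^{(s-r)x}} .$$

The pole nearest to the origin is $x_\infty=\log(s/r)/(s-r)$. So $W=\sum\alpha_T\tau^{\#T}$ is finite exactly when $\tau<x_\infty$.

Put $V=\int_0^1|\xi'|$. The value of a word of length $m$ is an $m$-fold iterated integral. Its norm is at most $V^m/m!$ times the product of the weights of the trees in its letters. Therefore

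$$W/s\le\Gamma\le\exp\big(V(r+s+2W)\big),$$

and $\Gamma$ too is finite exactly when $\tau<x_\infty$. Replacing $\xi$ by $\lambda\xi$ multiplies $w(\kappa)$ by $\lambda^{\#\kappa}$. So $\sum\lambda^{\#\kappa}w(\kappa)$ has radius of convergence $x_\infty/\tau$, and $\rho=\tau/x_\infty$.

A solution must equal $Z(\xi(t))$ until $\xi$ first reaches $x_\infty$. It therefore exists in $C[0,1]$ exactly when $\tau<x_\infty$.

(b) We have $[y_0,v;f]-I=-Q(\cdot,v-x_0)$, so $\|Q\|\le h_0$. Put $u_0=b$ and $u_{j+1}=Q(u_j,u_j)$. Then

$$h_0\|u_j\|\le(h_0\|b\|)^{2^j}.$$

On the other hand $u_j=s^{2^j}\xi^{2^j-1}/N_j$, where $N_0=1$ and $N_{j+1}=(2^{j+1}-1)N_j^2$. Since $2^{-j}\log_2N_j\le\sum_{i\ge1}i2^{-i}=2$, we get

$$|u_j|\ge\tau^{-1}(s\tau/4)^{2^j}.$$

The two norms are equivalent, so the assertion follows on taking roots of order $2^j$ and letting $j\to\infty$. ∎

For this family, then, Theorem 3.2 proves convergence whenever a solution exists. Given $N>1$, choose $s\tau=4N$ and $r=se^{-4N^2}$. Then $\rho<1/N$. By (b), the left side of (2) is at least $N$ in every equivalent norm, since it is not less than $(H/d_0)\|y_1-y_0\|$. With constants valid near $x_0$, condition (13) and the center-Lipschitz requirement $\bar d_1>0$ of Remark 3.4 fail in every equivalent norm for the same reason.

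The pointwise majorant of the problem is the same equation with $|\xi'|$ in place of $\xi'$. By (a) it has no solution once $V\ge x_\infty$. This can be arranged without changing $\rho$, by taking $\xi(t)=\tau\sin^2Mt$ with $M$ large.

The computation also applies to equations which are not quadratic. Let $E=C[0,1]$, $|a|\le r$ and $|b|\le s$, with $r<s$. Suppose that each $C\in\mathcal C$ satisfies the Volterra inequality $|C(u,v)(t)|\le h\int_0^t|u||v|$. All values are then majorized pointwise by those of the example with $\xi(t)=ht$. So condition 2° holds as soon as

$$h\,\frac{s-r}{\log(s/r)}<1 ,$$

whereas the norm bounds $h,r,s$ alone would require $h(\sqrt r+\sqrt s)^2\le1$.

## REFERENCES

1. I. K. Argyros, *New sufficient convergence conditions for the secant method*, Czechoslovak Math. J. 55 (2005), 175–187.
2. I. K. Argyros and S. Hilout, *Secant-type methods and nondiscrete induction*, Numer. Algorithms 61 (2012), 397–412.
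3. I. K. Argyros and S. Hilout, *Weaker convergence conditions for the secant method*, Appl. Math. 59 (2014), 265–284.
4. V. Bui, *Growth of bilinear maps*, arXiv:2005.09540.
5. J. Esparza, S. Kiefer and M. Luttenberger, *Newtonian program analysis*, J. ACM 57 (2010), Article 33.
6. N. Gupta and J. P. Jaiswal, *On extending the applicability of two-step Secant method for non-differentiable operators*, arXiv:1905.01981.
7. L. V. Kantorovich, *The method of successive approximations for functional equations*, Acta Math. 71 (1939), 63–97.
8. A. Kumar, D. K. Gupta, E. Martínez and S. Singh, *Semilocal convergence of a Secant-type method under weak Lipschitz conditions in Banach spaces*, J. Comput. Appl. Math. 330 (2018), 732–741.
9. A. Kumar, D. K. Gupta and S. Srivastava, *Influence of the center condition on the two-step Secant method*, Int. J. Anal. 2017, Article ID 7364236.
10. C. Pivoteau, B. Salvy and M. Soria, *Algorithms for combinatorial structures: well-founded systems and Newton iterations*, J. Combin. Theory Ser. A 119 (2012), 1711–1773.
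11. F.-A. Potra and V. Pták, *Nondiscrete induction and a double step secant method*, Math. Scand. 46 (1980), 236–250.
12. F.-A. Potra and V. Pták, *A generalization of Regula Falsi*, Numer. Math. 36 (1981), 333–346.
13. L. B. Rall, *Quadratic equations in Banach spaces*, Rend. Circ. Mat. Palermo (2) 10 (1961), 314–332.
14. H. Ren and I. K. Argyros, *On the convergence of King–Werner-type methods of order $1+\sqrt2$ free of derivatives*, Appl. Math. Comput. 256 (2015), 148–159.
15. G.-C. Rota and G. Strang, *A note on the joint spectral radius*, Indag. Math. 22 (1960), 379–381.
16. J. W. Schmidt and H. Schwetlick, *Ableitungsfreie Verfahren mit höherer Konvergenzgeschwindigkeit*, Computing 3 (1968), 215–226.
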